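# Penalty Cycles for ADMM: The Minimax Local Convergence Factor on Nondegenerate Full-Rank QCQPs Is 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast the alternating direction method of multipliers (ADMM) can be made, by the choice of its penalties alone, on a strongly convex quadratically constrained quadratic program (QCQP). Under strict complementarity and a full row rank condition on the active constraints, the best local convergence factor that can be guaranteed is exactly 1/2. On every such problem, periodic penalties achieve a factor below any prescribed number greater than 1/2. The period is bounded independently of the conditioning, although the bound is exponential in the dimension. Conversely, on a projection onto a ball, no penalty sequence, adaptive or not, guarantees less than 1/2. Fixed penalties guarantee no uniform factor below one. If only one active constraint is curved, independent active gradients suffice in place of the rank condition, and a cycle of period eight with at most two penalty vectors has a factor below 0.78 in every dimension. The guarantees are local, and the cycles are computed from the solution and its multipliers.**

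***Index Terms*—ADMM, convergence rate, parameter selection, quadratic constraints.**

## I. Introduction

The speed of the alternating direction method of multipliers (ADMM) is governed by its penalty parameters. Optimal fixed penalties are known for quadratic programs [4], [14] and for smooth strongly convex problems [5]. The resulting convergence factors tend to one as the conditioning deteriorates.

With linear constraints, this dependence can be removed near the solution by raising the penalties of the active constraints and lowering the others. The local factor then becomes arbitrarily small [15], [17], [18]. The same device fails for a curved constraint, because a large penalty prevents the iterates from moving along its boundary.

For quadratically constrained quadratic programs (QCQPs), Nguyen [11] proposed to use the optimal Lagrange multipliers as penalties, and gave an informal argument that the local factor is then 1/2. Proposition 1 below shows that this is correct in the directions tangent to the constraints. The remaining modes can be arbitrarily slow, and no other fixed penalty removes the difficulty. This raises the following question: *what is the smallest local factor that penalty selection can guarantee on QCQPs, regardless of their conditioning?*

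Assume strict complementarity and linearly independent active gradients. We prove four results.

1) No penalty sequence can guarantee a factor below 1/2 (Theorem 1).
2) If one active constraint is curved, at most one long step per period gives a bound that depends only on the period and tends to $1/\sqrt2$ (Theorem 2).
3) For any number of constraints, if the stacked active constraint matrices have full row rank, periodic penalties achieve a factor below any number greater than 1/2. The period is bounded in terms of that number and the dimensions (Theorem 3). Thus 1/2 is the exact answer for this class.
4) Under the same rank condition, if the multipliers give a factor worse than 1/2 and a nonorthogonality condition holds, cycles of one fixed period achieve arbitrarily small factors (Theorem 4).

Theorem 3 is the main contribution. It rests on a property of the multipliers: when the penalties are proportional to them, all linearized ADMM steps are symmetric with respect to one common quadratic form, which is in general indefinite. This property takes the place of commutativity.

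Like the ideal penalties of [11], our cycles depend on the solution. The size of the long steps and the region of attraction depend on the data. We make no claim of global convergence.

Section II derives the linearization. Section III treats one curved constraint, and Section IV the general case. Sections V and VI give an application and an example, and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* $r(X)$ is the spectral radius of $X$, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$th coordinate vector. For symmetric matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (definite).

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider the strictly feasible problem

$$\min_x\ \tfrac12x^THx+f^Tx\quad\text{s.t.}\quad (x+b_i)^TQ_i(x+b_i)\le1,\quad i=1,\dots,m, \tag{1}$$

where $H\succ0$, $Q_i=L_i^TL_i$, and $L_i\in\mathbb R^{l_i\times n}$ has full row rank. Constraint $i$ is called *linear* if $l_i=1$ and *curved* if $l_i\ge2$.

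Let $x^*$ be the solution and $z_i^*=L_i(x^*+b_i)$. Let $\mathcal A=\{i:\|z_i^*\|=1\}$ be the active set, which we take to be nonempty. The multipliers $\theta_i\ge0$ vanish outside $\mathcal A$ and satisfy $Hx^*+f+\sum_i\theta_iL_i^Tz_i^*=0$. Put

$$d=\sum_{i\in\mathcal A}(l_i-1).$$

*Assumption 1 (nondegeneracy):* The vectors $L_i^Tz_i^*$, $i\in\mathcal A$, are linearly independent, and $\theta_i>0$ for $i\in\mathcal A$.

*Assumption 2 (full rank):* The matrix obtained by stacking the $L_i$, $i\in\mathcal A$, has full row rank.

Assumption 1 is in force throughout. Assumption 2 is used only where stated. The rate theorems of [11] impose it on all constraints, active or not.

### B. ADMM and Penalty Cycles

We use the splitting of [11]. For a penalty vector $\gamma>0$, one step $F_\gamma:(z,y)\mapsto(z^+,y^+)$ is

$$\begin{aligned}
x^+&=\Big(H+\sum_i\gamma_iQ_i\Big)^{-1}\Big(\sum_iL_i^T(\gamma_iz_i-y_i)-f-\sum_i\gamma_iQ_ib_i\Big),\\
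v_i&=L_i(x^++b_i)+y_i/\gamma_i,\\
z_i^+&=v_i/\max\{1,\|v_i\|\},\qquad y_i^+=\gamma_i(v_i-z_i^+).
\end{aligned}\tag{2}$$

Every $F_\gamma$ fixes $(z^*,y^*)$, where $y_i^*=\theta_iz_i^*$. It is smooth near this point, since there $\|v_i\|\ne1$ for all $i$.

A *cycle of period $p$* is a list of positive vectors $\gamma(0),\dots,\gamma(p-1)$, used repeatedly. Its *local factor* is

$$\phi=r\big(F'_{\gamma(p-1)}\cdots F'_{\gamma(0)}\big)^{1/p},$$

with the Jacobians taken at $(z^*,y^*)$. If $\phi<1$, Ostrowski's theorem [12, Sec. 10.1] shows that every run started sufficiently near $(z^*,y^*)$ satisfies

$$\limsup_{k\to\infty}\|(z(k),y(k))-(z^*,y^*)\|^{1/k}\le\phi.\tag{3}$$

Note that $\phi$ is a factor per iteration, not per period.

### C. Linearization

Let $\mathbf L$ be the stack of the matrices $\sqrt{\theta_i}L_i$, $i\in\mathcal A$. Let $N$ be block diagonal, with the unit columns $z_i^*$, $i\in\mathcal A$, as blocks. Define

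$$W=\mathbf LH^{-1}\mathbf L^T,\qquad P=I-NN^T.$$

Then $P$ is an orthogonal projector of rank $d$. Assumption 1 gives $N^TWN\succ0$, and hence $W+P\succ0$. Assumption 2 says that $W\succ0$. For $T=\mathrm{diag}(t_iI_{l_i})_{i\in\mathcal A}$, define

$$M_T=(I+TP)^{-1}\big[(I+TW)^{-1}(I-TP)+TP\big].\tag{4}$$

*Lemma 1:* Consider a cycle with $\gamma_i(k)=t_i(k)\theta_i$ for $i\in\mathcal A$ and $\gamma_i(k)=\varepsilon$ otherwise. Then $\phi^p\to r(M_{T(p-1)}\cdots M_{T(0)})$ as $\varepsilon\to0$. Equality holds if all constraints are active.

*Proof:* Near the fixed point, every $F_\gamma$ takes values in the manifold given by $z_i=y_i/\|y_i\|$ for $i\in\mathcal A$ and $y_i=0$ otherwise. It therefore suffices to restrict the Jacobians to its tangent space.

As coordinates, use $\eta_i=\delta y_i/\sqrt{\theta_i}$ for $i\in\mathcal A$ and $\delta z_i$ for $i\notin\mathcal A$. For active $i$, one has $\sqrt{\theta_i}\,\delta z_i=(P\eta)_i$. With $\zeta=\eta+T(\mathbf L\delta x-P\eta)$, differentiation of (2) gives

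$$\begin{gathered}
H\delta x+\mathbf L^T\zeta+\varepsilon\sum_{i\notin\mathcal A}L_i^T(L_i\delta x-\delta z_i)=0,\\
(I+TP)\eta^+=\zeta+TP\eta,\qquad \delta z_i^+=L_i\delta x\quad(i\notin\mathcal A).
\end{gathered}$$

This linear map is continuous in $\varepsilon\ge0$. At $\varepsilon=0$, one has $\mathbf L\delta x=-W\zeta$, so $\zeta=(I+TW)^{-1}(I-TP)\eta$. The map is then block triangular, with diagonal blocks $M_T$ and $0$. □

Write $M_t$ for $M_{tI}$. Thus $M_0=I$ and

$$M_t=(I+tP)^{-1}(I+tW)^{-1}(I+t^2WP),$$

which is the classical Douglas–Rachford matrix [3], [10] of the pair $(W,P)$. Set

$$R_t=(I+tW)^{-1},\qquad J_t=I-t^2P,\qquad Z=(W+P)^{-1}-I.$$

*Lemma 2:* For every $t>0$,

$$I-M_t=t(I+tP)^{-1}R_t(W+P)=t\big[(1+t)I+ZJ_t\big]^{-1},\tag{5}$$

$$M_tZ=ZM_t^T,\tag{6}$$

$$(I+tP)(I-M_t)ZN=(1+t)R_tN-N.\tag{7}$$

*Proof:* The first equality in (5) follows from (4). Since $P^2=P$, one has $(W+P)^{-1}WP=-ZP$. Hence

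$$(W+P)^{-1}(I+tW)(I+tP)=I+Z+tI-t^2ZP,$$

which gives the second equality. Identity (6) follows from $[(1+t)I+ZJ_t]Z=Z[(1+t)I+J_tZ]$.

Finally, (5) and $J_tN=N$ give $(I-M_t)ZN=tN-(1+t)(I-M_t)N$. Multiply by $I+tP$ and use $(I+tP)(I-M_t)N=tR_tWN=N-R_tN$ to get (7). □

*Remark 1:* The matrix $Z$ in (6) does not depend on $t$. This is where the multipliers matter. For multiples of another vector $\gamma$, the role of $P$ is played by $\mathrm{diag}\big((\theta_i/\gamma_i)I_{l_i}\big)P$, which in general is not a multiple of a projector.

The choice $t=1$ is the one proposed in [11]. Define $A=N^TR_1N$, so that $0\prec A\prec I$.

*Proposition 1:* The eigenvalues of $M_1$ are those of $A$, together with $d$ copies of $1/2$. Moreover,

$$N^TZN=(I-A)^{-1}(2A-I).\tag{8}$$

*Proof:* By (4), $M_1P=P/2$ and $N^TM_1=AN^T$, which gives the spectrum. For (8), multiply (7) at $t=1$ by $N^T$. □

## III. The Case of One Curved Constraint

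### A. Limits of Penalty Selection

In this subsection, $m=1$, $Q_1=L_1=I$, $b_1=0$, and $f=-(H+I)e_1$. Then $x^*=e_1$, $\theta=1$, and $W=H^{-1}$. Fixed penalties obey a square-root bound of the familiar kind [5].

*Proposition 2:* Let $H=\mathrm{diag}(1/\delta,\delta)$ with $0<\delta\le1$. Every fixed penalty has $\phi\ge1-\sqrt{2\delta}$.

*Proof:* By (5), the eigenvalues of $I-M_t$ are $\frac{t\delta}{1+t\delta}\le t\delta$ and $\frac{t(1+\delta)}{(1+t)(t+\delta)}\le\frac2t$. One of them is at most $\sqrt{2\delta}$. □

For varying penalties, the obstruction is a perfectly conditioned problem.

*Theorem 1:* Let $H=I$ and $n\ge2$. Every cycle has $\phi\ge1/2$. Moreover, suppose that $z(0)$ is not a multiple of $e_1$ and that $y(0)$ is a nonnegative multiple of $z(0)$. Then, for every sequence of positive penalties, the left-hand side of (3) is at least $1/2$.

*Proof:* The first claim follows from $M_tP=\frac{1+t^2}{(1+t)^2}P$ and $\frac{1+t^2}{(1+t)^2}\ge\frac12$.

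For the second, (2) shows that $y(k)=c_kz(k)$ with $c_k\ge0$ for all $k$. It also shows that $z(k+1)$ is a positive multiple of

$$a_kz(k)+2e_1,\qquad a_k=\gamma(k)+c_k/\gamma(k).$$

As $a_k>0$, one has $Pz(k)\ne0$ for all $k$.

If the run does not converge to $(z^*,y^*)$, the claim is immediate. Otherwise, $c_k\to1$ and $h_k=e_1^Tz(k)\to1$. For large $k$, one step multiplies the slope $\|Pz(k)\|/h_k$ by $a_kh_k/(a_kh_k+2)$. Since $a_k\ge2\sqrt{c_k}$, the lower limit of this ratio is at least $1/2$. Hence $\liminf_k\|Pz(k)\|^{1/k}\ge1/2$. □

Theorem 1 covers adaptive and unbounded penalties, and initial points arbitrarily close to the solution.

### B. One Long Step per Period

Suppose first that only one constraint is active. Then $N$ is a unit vector $e$, and $A$ is a number $\lambda=e^TR_1e$. If $\lambda\le1/\sqrt2$, we keep $t=1$. Otherwise, we alternate $p-1$ steps at $t=1$ with one step at a root $t>1$ of

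$$(1+t)\,e^T(I+tW)^{-1}e=\frac{\lambda}{1-\lambda}.\tag{9}$$

This step maps the slow eigenvector of $M_1$ into the tangential space, where each subsequent step halves it. A root exists unless $e$ is an eigenvector of $W$, in which case any large $t$ serves. Additional active linear constraints receive a large constant penalty.

*Theorem 2:* Let Assumption 1 hold, and let exactly one active constraint be curved. For every $p\ge2$, there is a cycle of period $p$, with at most two distinct penalty vectors, such that

$$\phi<\big(2^{1-p}+2^{1-p/2}\big)^{1/p}\le\frac{3^{1/p}}{\sqrt2}.\tag{10}$$

In particular, $p=8$ gives $\phi<0.78$.

*Proof:* See Appendix A. □

The bound involves neither the data nor the dimensions, and the cycle needs at most two matrix factorizations in (2).

### C. Connection to Earlier Works

Local linearizations of ADMM under partial smoothness were developed in [9] for constant or convergent penalties. Lemma 1 is a computation of the same type. The adaptive rule of [10] tracks $\|y\|/\|z\|$. For a single active ball, this ratio equals $\theta$ at the solution, so it leads to the same matrix $M_1$ as [11].

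The number 1/2 also limits the guarantee for a *scalar* penalty in quadratic programming [4]. Zaupa and Johansson [18] showed that separate penalties for the constraints remove that limit. Theorem 1 shows that curvature restores it, for every rule that assigns one penalty to each constraint.

Parameter cycles are classical for alternating direction methods. Their sharp theory assumes commuting matrices [2], and noncommutative results such as [16] exploit the structure of discretized elliptic equations. For gradient descent, periodic long steps were studied in [7], and the doubling pattern used below resembles the silver schedule [1]. To our knowledge, the conditioning-free guarantees of Theorems 2 and 3 are new.

## IV. General Case

### A. Attaining the Factor 1/2

Let Assumption 2 hold. By (4), $M_t$ converges as $t\to\infty$ to

$$M_\infty=P-NN^TW^{-1}P.$$

If $d=0$, then $M_\infty=0$, and large fixed penalties on the active constraints give arbitrarily small factors. We therefore assume $d\ge1$ in the construction.

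The first lemma shows that the steps between two occurrences of $M_\infty$ can be compressed to a $d\times d$ matrix.

*Lemma 3:* There is a matrix $U$ with $d$ columns such that $\operatorname{range}U=\operatorname{range}P$ and $U^TZU=-I$. With the notation $\widehat G=-U^TGZU$, any matrices $G_1,\dots,G_k$ satisfy

$$r(G_1M_\infty G_2M_\infty\cdots G_kM_\infty)=r(\widehat G_1\widehat G_2\cdots\widehat G_k).\tag{11}$$

*Proof:* Let $u=Pu\ne0$ and $g=(W+P)^{-1}u$. Since $W\succ0$, one has $u^Tg>\|Pg\|^2$. Thus

$$u^Tg\le\|u\|\|Pg\|<\|u\|\sqrt{u^Tg},$$

and so $u^TZu=u^Tg-\|u\|^2<0$. This proves that $U$ exists.

From (6) and $PM_\infty=P$, one gets $M_\infty ZU=ZM_\infty^TU=ZU$. Also, $M_\infty N=0$. The columns of $ZU$ and $N$ form a basis, because $U^TZU=-I$ and $U^TN=0$. Hence $M_\infty=-ZUU^T$, and (11) follows from $r(XY)=r(YX)$. □

The second lemma gives a one-sided bound for steps with $t\le1$.

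*Lemma 4:* Let $0<t\le1$, and let $k\ge0$ be an integer. Write $J_t=DD^T$, and put

$$\psi(\nu)=\frac{1+\nu}{1+t+\nu},\qquad \chi(\nu)=\frac{\psi(\nu)^k-\psi(0)^k}{\nu}.$$

Then

$$M_t^kZ=(1+t)^{-k}Z+ZD\,\chi(D^TZD)\,D^TZ,\qquad \chi(D^TZD)\succeq0.\tag{12}$$

*Proof:* By (5), $M_t=\psi(ZDD^T)$. The rational function $\chi$ has no pole other than $-1-t$, and $\chi(ZDD^T)ZD=ZD\chi(D^TZD)$. This gives the equality.

Since $Z\succ-I$ and $\|D\|\le1$, the spectrum of $D^TZD$ lies in $[-1,\infty)$. On this interval, $\psi$ is nonnegative and increasing, so $\chi\ge0$. □

Write each $s>0$ as $s=q+\tau$, with an integer $q\ge0$ and $\tau\in(0,1]$. The *block* $[s]$ is the following list of values of $t$:

$$\infty,\ \tau,\ \underbrace{1,\dots,1}_{2q},\ \tau.$$

Its length is $\ell(s)=2q+3$, and its compression is

$$C(s)=-U^TM_\tau M_1^{2q}M_\tau ZU=-U^TM_\tau(M_1^{2q}Z)M_\tau^TU.\tag{13}$$

By (6), $C(s)$ is symmetric. With $C(0)=I$, it is continuous on $[0,\infty)$. Applying (12) twice gives

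$$M_\tau(M_1^{2q}Z)M_\tau^T\succeq4^{-q}M_\tau^2Z\succeq4^{-q}(1+\tau)^{-2}Z.$$

Consequently,

$$C(s)\preceq4^{-q}I=8\cdot2^{-\ell(s)}I.\tag{14}$$

So the positive eigenvalues of $C(s)$ already decay with the factor 1/2 per step. The negative ones can be arbitrarily large in modulus. Algorithm 1 stops a block at the moment when a negative direction is about to appear, and uses the resulting singular matrix to remove that direction.

---

**Algorithm 1:** Construction of Penalty Cycles.

**Require:** the function $C(s)$ in (13).

1. Set $j=0$ and $X_0=I_d$, and let $\pi_0$ be the empty list.
2. Let $s_j$ be the infimum of the $s>0$ for which $C(s)$ is not positive definite on $\operatorname{range}X_j$. Set $s_j=\infty$ if there is no such $s$, in particular if $X_j=0$.
3. For every finite $s\in(0,s_j]$, declare the concatenation $\pi_j[s]\pi_j$ a *candidate*.
4. If $s_j=\infty$, stop. Otherwise, set $\pi_{j+1}=\pi_j[s_j]\pi_j$ and $X_{j+1}=X_jC(s_j)X_j$, increase $j$, and go to step 2.

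---

A candidate becomes a cycle when $\infty$ is replaced by a large number and the inactive constraints receive a small penalty.

*Theorem 3:* Let Assumptions 1 and 2 hold. For every integer $p\ge3$, there is a cycle of period at most $p$ such that

$$\phi<\tfrac12\cdot2^{\,9\cdot2^d/p}.\tag{15}$$

Its penalties have the form $\gamma_i(k)=t(k)\theta_i$ for $i\in\mathcal A$, and are constant for $i\notin\mathcal A$.

*Proof:* See Appendix B. □

*Corollary 1:* Over the problems satisfying Assumptions 1 and 2,

$$\sup_{\text{problems}}\ \inf_{\text{fixed penalties}}\phi=1,\qquad\qquad\sup_{\text{problems}}\ \inf_{\text{cycles}}\phi=\frac12.$$

*Proof:* The first equality follows from Lemma 1 and Propositions 1 and 2. The second follows from Theorems 1 and 3. □

*Remark 2:* Two general ideas are borrowed in this construction: self-adjointness for an indefinite form [6], and descent to an element of minimal rank in a matrix semigroup [13].

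*Remark 3:* Assumption 2 cannot be deleted from Theorem 3 as stated. Take $n=m=2$, $0<\delta<1$, and

$$H=I,\quad L_1=\mathrm{diag}(\delta,1),\quad L_2=\mathrm{diag}(1,\delta),\quad b_i=e_i/\delta,\quad f=-\delta(e_1+e_2).$$

Then $x^*=0$, $\theta=(1,1)$, and Assumption 1 holds. The pair $(W,P)$ splits into two copies of $\left(\begin{bmatrix}\delta^2&\delta\\\delta&1\end{bmatrix},\begin{bmatrix}0&0\\0&1\end{bmatrix}\right)$. On each copy,

$$\det M_t=\frac{1+t^2}{(1+t)(1+t+t\delta^2)}\ge\frac1{2+2\delta^2}.$$

Hence every cycle of multiples of $\theta$ has $\phi\ge(2+2\delta^2)^{-1/2}>1/2$.

### B. Arbitrarily Small Factors

When the multipliers themselves are slow, Algorithm 1 can do much better than (15).

*Theorem 4:* Let Assumptions 1 and 2 hold. Suppose that $A$ has an eigenvector $u$ with eigenvalue $\lambda>1/2$, and that no eigenvector of $W$ is orthogonal to $Nu$. Then there is a period $p$ such that the infimum of $\phi$ over the cycles of period $p$ is zero.

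*Proof:* See Appendix C. □

For one active constraint, the nonorthogonality condition is generic: it says that $W$ has simple eigenvalues and that $z^*$ has a nonzero component along each eigenvector. For such a problem with $d\ge1$, either $r(M_1)=1/2$, or cycles achieve arbitrarily small factors.

## V. Application to Model Predictive Control

Consider linear model predictive control with the states eliminated and a positive definite input weight.

With two-sided linear constraints and an ellipsoidal terminal set, as in [8], at most one constraint is curved. Suppose that Assumption 1 holds. If a curved constraint is active, Theorem 2 gives a cycle of period eight with $\phi<0.78$. If none is active, then $d=0$, Assumption 2 holds, and the factor can be made arbitrarily small. These bounds are independent of the plant, the weights, and the horizon.

Suppose instead that each input is confined to one ellipsoid, as in [11, Example 2], and that no state constraint is active. The active $L_i$ then act on disjoint groups of variables, so Assumption 2 holds even if the full constraint matrix is rank deficient. Theorem 3 therefore applies under strict complementarity.

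## VI. Numerical Example

Let $m=1$, $Q_1=I$, $b_1=0$, and

$$H=\begin{bmatrix}101&10\\10&1\end{bmatrix},\qquad f=-\begin{bmatrix}102\\10\end{bmatrix}.$$

Then $x^*=e_1$, $\theta=1$, and

$$W=\begin{bmatrix}1&-10\\-10&101\end{bmatrix},\qquad Z=\begin{bmatrix}50&5\\5&-1/2\end{bmatrix},\qquad\lambda=\frac{51}{52}.$$

Since $\det W=1$, the fixed penalty $\rho^*$ of [11] coincides with $\theta$. The entries of Table I come from the following closed-form calculations.

For a fixed $t$, the eigenvalues $\mu_1,\mu_2$ of $M_t$ satisfy

$$\frac{\mu_1\mu_2}{(1-\mu_1)(1-\mu_2)}=\frac{1+101t^2}{2t^2}>7.1^2,$$

so one of them has modulus above $7.1/8.1$.

Equation (9) gives $t=51+\sqrt{2602}\approx102$. For this value, $M_1^7M_t$ has complex eigenvalues and determinant approximately $0.00334$.

Finally,

$$\widehat M_\tau=\frac{\tau^3+101\tau^2-99\tau+1}{(1+\tau)(1+102\tau+\tau^2)}$$

vanishes at some $\tau_0\approx0.961$. By (11), $r(M_{\tau_0}M_\infty)=0$.

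**TABLE I. Local Factors for the Example**

| Penalties | $\phi$ |
|---|---|
| Fixed, $\gamma=\theta=\rho^*$ | $\approx0.981$ |
| Any fixed penalty | $>0.876$ |
| Period eight, Theorem 2 | $\approx0.70$ |
| Period two, $(\tau_0,t)$ | $\to0$ as $t\to\infty$ |

## VII. Conclusion

For nondegenerate QCQPs whose active constraint matrices have full row rank, the best local factor that ADMM penalties can guarantee is exactly 1/2. The Lagrange multipliers do not achieve it as fixed penalties, but suitable cycles of their multiples approach it, with a period bound independent of the conditioning. Two questions remain open: whether the dependence on $d$ in (15) can be made polynomial, and whether general penalty vectors can reach 1/2 without Assumption 2.

## Appendix

### A. Proof of Theorem 2

*Step 1: Removal of the linear constraints.* Order the curved constraint first, write $e=z_1^*$, and take $T=\mathrm{diag}(tI,\omega I)$. Partition $W$ accordingly. Since $N^TWN\succ0$, one has $W_{22}\succ0$, and the Schur complement

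$$\widetilde W=W_{11}-W_{12}W_{22}^{-1}W_{21}\succeq0$$

satisfies $e^T\widetilde We>0$. As $\omega\to\infty$,

$$(I+TW)^{-1}=(T^{-1}+W)^{-1}T^{-1}\to\begin{bmatrix}(I+t\widetilde W)^{-1}&0\\ *&0\end{bmatrix}.$$

Also, $TP=tP$. Thus $M_T$ tends to a block triangular matrix whose diagonal blocks are zero and the matrix $M_t$ of the pair $(\widetilde W,I-ee^T)$.

Lemma 2 and Proposition 1 use only $W\succeq0$ and $N^TWN\succ0$. We may therefore rename $\widetilde W$ as $W$ and take $N=e$. Put $\alpha=2^{1-p}$. By Lemma 1 and continuity, it suffices to find $t>0$ with

$$r(M_1^{p-1}M_t)<\alpha+\sqrt{2\alpha}.\tag{16}$$

*Step 2: Choice of $t$.* If $\lambda\le1/\sqrt2$, then $t=1$ works by Proposition 1.

If $We=we$, then $w>0$, and $W$ commutes with $P$. The product in (16) has eigenvalue $\lambda^{p-1}/(1+tw)$ on $e$, and eigenvalues in $(0,\alpha]$ on $e^\perp$. Any large $t$ then works.

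In the remaining case, let $w$ be a random eigenvalue of $W$, drawn with the squared components of $e$ as probabilities. It is not constant, and $\lambda=\mathbb E[1/(1+w)]$. At $t=1$, the left-hand side of (9) equals $2\lambda<\lambda/(1-\lambda)$. As $t\to\infty$, it tends to $\mathbb E[1/w]\in(0,\infty]$. This limit exceeds $\lambda/(1-\lambda)$, by Jensen's inequality for the strictly convex function $b\mapsto b/(1-b)$. Hence (9) has a root $t>1$.

*Step 3: A variance bound.* Put

$$\beta=t-1,\qquad \varrho=\frac1{1+tw},\qquad a=\mathbb E\varrho,\qquad \sigma^2=\operatorname{Var}\varrho=\|PR_te\|^2.$$

We claim that $\sigma\le a$. Since $1-\lambda=\mathbb E\frac{1-\varrho}{1+\beta\varrho}$, the Cauchy–Schwarz inequality gives

$$(1-a)^2\le(1-\lambda)\,\mathbb E[(1-\varrho)(1+\beta\varrho)]=(1-\lambda)\big[(1-a)(1+\beta a)-\beta\sigma^2\big].$$

By (9), $(1-\lambda)^{-1}=1+(\beta+2)a$. Substitution yields

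$$\beta\sigma^2\le a(1-a)(\beta a+2a-1).$$

If $a\le1/2$, the right-hand side is at most $\beta a^2$. If $a>1/2$, use $a\le\lambda$ in (9) to get $\beta+2\ge1/(1-a)$, that is, $2a-1\le\beta(1-a)$. The right-hand side is then at most $\beta a(1-a)\le\beta a^2$. This proves the claim.

*Step 4: The slow mode.* By (8), $\nu=e^TZe=(2\lambda-1)/(1-\lambda)$. Put $\xi=Ze/\nu$, so that $e^T\xi=1$. By (5), $(I-M_1)^{-1}=2I+\nu\xi e^T$, and therefore

$$M_1^{p-1}=\alpha I+c\,\xi e^T,\qquad c=\lambda^{p-1}-\alpha\in(0,1).\tag{17}$$

Equation (9) reads $(1+t)a=1+\nu$. Hence (7) becomes

$$(I+tP)(I-M_t)\xi=e+\frac{1+t}{\nu}PR_te.$$

In particular, $e^TM_t\xi=0$. Define $\|v\|_t=\|(I+tP)v\|$. Step 3 and $\lambda>1/\sqrt2$ give

$$\|(I-M_t)\xi\|_t^2\le1+\frac{\lambda^2}{(2\lambda-1)^2}<4.$$

The matrix $M_t$ is nonexpansive in this norm, because

$$(I+tP)M_t(I+tP)^{-1}=\tfrac12\big[I+(2R_t-I)(I-tP)(I+tP)^{-1}\big].$$

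Since $|e^Tv|\le\|v\|_t$, consecutive terms of the sequence $e^TM_t^j\xi$ differ by at most 2. It follows that

$$|e^TM_t^{j+1}\xi|\le2j,\qquad j\ge0.\tag{18}$$

*Step 5: The eigenvalues.* Let $\mu$ be an eigenvalue of $M_1^{p-1}M_t$ with $|\mu|>\alpha$. Then $\mu I-\alpha M_t$ is invertible. By (17) and the determinant formula for a rank-one update,

$$1=c\,e^TM_t(\mu I-\alpha M_t)^{-1}\xi=c\sum_{j\ge0}\frac{\alpha^j}{\mu^{j+1}}\,e^TM_t^{j+1}\xi.$$

With (18), this gives $1\le2c\alpha/(|\mu|-\alpha)^2$. As $c<1$, (16) follows. The second inequality in (10) holds because $2^{1-p}\le2^{-p/2}$ for $p\ge2$. □

### B. Proof of Theorem 3

The case $d=0$ was settled in Section IV-A, so let $d\ge1$.

*Termination.* Since $C$ is continuous and $C(0)=I$, every $s_j$ is positive. For finite $s\le s_j$, the quadratic form $C(s)$ is positive semidefinite on $\operatorname{range}X_j$. If $s_j<\infty$, the restriction of $C(s_j)$ to this range is also singular. Thus $X_{j+1}\succeq0$ and $\operatorname{rank}X_{j+1}<\operatorname{rank}X_j$. In particular, $\operatorname{rank}X_j\le d-j$, and the algorithm stops at some stage $j^*\le d$.

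*Contraction.* The list $\pi_j$ has $2^j-1$ blocks, and the product of their compressions is $X_j$. Let $p_j$ be its length. For finite $s\in(0,s_j]$, (14) gives

$$0\preceq X_jC(s)X_j\preceq8\cdot2^{-\ell(s)}X_j^2.$$

By induction, $\|X_j\|\le8^{2^j-1}2^{-p_j}$. A candidate of stage $j$ has length $\ell=2p_j+\ell(s)$, and so

$$\|X_jC(s)X_j\|\le8^{2^{j+1}-1}\,2^{-\ell}.$$

The left-hand side is zero unless $j\le d-1$. By (11), the product of the matrices $M_t$ along any candidate of length $\ell$ therefore has spectral radius at most

$$8^{2^d-1}\,2^{-\ell}.\tag{19}$$

*Choice of the length.* The candidates of stage $j$ have lengths $2p_j+3,\ 2p_j+5,\dots,p_{j+1}$. At the last stage, this progression does not end. The smallest length is 3, and each length $\ell$ is followed by one that is at most $2\ell+3\le3\ell$. Hence some candidate has $p/3<\ell\le p$. For this candidate, the $\ell$th root of (19) is at most

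$$\tfrac12\cdot2^{\,9(2^d-1)/p},$$

which is strictly below the bound in (15).

Now replace $\infty$ by a sufficiently large finite value, and then take $\varepsilon$ sufficiently small in Lemma 1. By continuity of the spectral radius, the resulting cycle satisfies (15). □

### C. Proof of Theorem 4

Again let $d\ge1$. It suffices to show that $X_{j^*}=0$. Indeed, the product along $\pi_{j^*}$ then has spectral radius zero by (11), and the limits at the end of Appendix B make $\phi$ arbitrarily small without changing the period.

Suppose instead that $0\ne v\in\operatorname{range}X_{j^*}$, and put $g=Uv$. Then $g=Pg\ne0$. Fix $\tau\in(0,1]$ and let $h=M_\tau^Tg$. Since $s_{j^*}=\infty$, (13) gives

$$h^TM_1^{2q}Zh<0\qquad\text{for all }q\ge0.$$

Normalize $\|u\|=1$. By (8), $u$ is an eigenvector of $N^TZN$ with eigenvalue $\nu=(2\lambda-1)/(1-\lambda)>0$. Apply (12) with $t=1$ and $D=N$. Since $\psi(\nu)=\lambda$,

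$$0>4^{-q}h^TZh+\frac{\lambda^{2q}-4^{-q}}{\nu}\,(h^TZNu)^2.$$

As $\lambda>1/2$, letting $q\to\infty$ forces $h^TZNu=0$.

Thus $g^TM_\tau ZNu=0$ for all $\tau\in(0,1]$, and by continuity also for $\tau=0$. Subtracting gives $g^T(I-M_\tau)ZNu=0$. Multiply (7) by $g^T$ on the left and $u$ on the right. Since $g^TP=g^T$ and $g^TN=0$, one obtains

$$g^T(I+\tau W)^{-1}Nu=0,\qquad 0<\tau\le1.$$

Expansion at $\tau=0$ shows that $g$ is orthogonal to $W^kNu$ for every $k\ge0$. The orthogonal complement of these vectors is therefore a nonzero invariant subspace of the symmetric matrix $W$. It contains an eigenvector of $W$ orthogonal to $Nu$, contrary to the hypothesis. □
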